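# A Midpoint Proof that the Nuclear Norm is the Convex Envelope of Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to find a low-rank matrix in a convex set is to minimize the nuclear norm, i.e., the sum of the singular values. Fazel, Hindi and Boyd justified this by proving that, on the unit ball of the spectral norm, the nuclear norm is the convex envelope of the rank.

We prove their theorem, for matrices of every size, from the singular value decomposition and one use of the midpoint inequality. Rounding the singular values shows that the largest excess of the envelope over the nuclear norm is at most half of itself, hence zero. A trace gives the opposite bound. The proof needs no conjugate functions, no von Neumann trace inequality, and no description of a convex hull. It does not assume that the nuclear norm is convex.

## 1 Introduction

Many problems in control and statistics ask for a matrix of least rank in a convex set $\mathcal F\subseteq\mathbf R^{m\times n}$. Fazel, Hindi and Boyd [FHB01] proposed the convex substitute

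$$\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&X\in\mathcal F,\end{array}\tag{1}$$

where $\|X\|_*$ is the sum of the singular values of $X$. We write $\|X\|$ for the largest singular value. Their main theorem says that, on the set $\|X\|\le1$, the objective in (1) is the largest convex function below the rank.

The original proof [FHB01, Faz02] computes two conjugate functions, using von Neumann's trace inequality each time, and then identifies the biconjugate with the envelope. Later proofs first solve another convexification problem. Hiriart-Urruty and Le [HUL12] find the convex hull of the matrices of bounded rank and norm; see [KTR19] for generalizations. Le [Le12] finds the envelope of the cardinality of a vector, and passes to matrices by a theorem of Lewis. The shortest earlier argument we know, which we regard as folklore, writes $X$ as a convex combination of matrices whose singular values are all $0$ or $1$.

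Our observation is that one such matrix is enough. We round the singular values of $X$ to $0$ or $1$, and reflect the result through $X$. The reflected matrix is again in the unit ball, and never has to be decomposed.

The ingredients are classical. The rounding is the first step in the binary expansion of a positive contraction into projections. Bounding a supremum by a fraction of itself is a standard device in the study of approximately convex and approximately affine functions; see [NN93] for background and [SSC26, Lemma 18] for a recent use. The linear function in our lower bound is the usual certificate for the nuclear norm [RFP10, Prop. 2.1]. We claim only their combination into a proof of this theorem, which we have not seen elsewhere.

We state the theorem in §2 and compare the proofs in §3. In §4 we treat the complex matrices that arise in system approximation. The appendix contains the whole proof, and can be read on its own.

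## 2 Convex envelope of rank

Let $\phi$ be a nonnegative real function on a convex set $\mathcal C$. Its *convex envelope* is the largest convex function on $\mathcal C$ that nowhere exceeds $\phi$. This function exists and lies between $0$ and $\phi$: the zero function is a candidate, and the pointwise supremum of all candidates is convex.

**Theorem 1** [FHB01] *Let $m,n\ge1$ and $\mathcal C=\{X\in\mathbf R^{m\times n}\mid\|X\|\le1\}$, and let $f$ be the convex envelope of $\mathbf{Rank}$ on $\mathcal C$. Then $f(X)=\|X\|_*$ for every $X\in\mathcal C$.*

By scaling, the envelope on the ball of radius $M>0$ is $\|X\|_*/M$. So if $\mathcal F$ lies in that ball, the optimal value of (1), divided by $M$, is a lower bound on the rank of every feasible matrix.

A small example shows the idea of the proof. We have

$$\begin{bmatrix}0.8&0\\0&0.3\end{bmatrix}=\frac12\begin{bmatrix}1&0\\0&0\end{bmatrix}+\frac12\begin{bmatrix}0.6&0\\0&0.6\end{bmatrix},$$

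and the nuclear norms average in the same way: $1.1=(1+1.2)/2$. At the first matrix on the right, rank and nuclear norm agree, so $f$ cannot exceed the nuclear norm there. Any excess at the matrix on the left must therefore be at least doubled at the last matrix. Every matrix in $\mathcal C$ splits like this, and the excess is bounded, so there is none.

The details are in appendix A.

## 3 Comparison with the direct argument

### 3.1 Steps that are removed

The folklore proof already avoids conjugates, so it is the right benchmark. Let $q=\min\{m,n\}$, and take a singular value decomposition (SVD) $X=\sum_{i=1}^q\sigma_iu_iv_i^T$ with the $\sigma_i$ in decreasing order. Put $\sigma_0=1$, $\sigma_{q+1}=0$, $\theta_k=\sigma_k-\sigma_{k+1}$, and $B_k=\sum_{i\le k}u_iv_i^T$. One checks that $\theta_k\ge0$ and

$$\sum_{k=0}^q\theta_k=1,\qquad\sum_{k=0}^q\theta_kB_k=X,\qquad\sum_{k=0}^q\theta_k\,\mathbf{Rank}\,B_k=\|X\|_*.\tag{2}$$

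Jensen's inequality for $q+1$ points then gives $f(X)\le\|X\|_*$. Variants obtain the decomposition by random rounding, or from the fact that a cube is the convex hull of its vertices. For the opposite bound, one proves or cites the convexity of the nuclear norm, usually through its duality with the spectral norm.

In appendix A, the ordering, the weights, the identities (2) and the many-point inequality are replaced by one midpoint and one supremum. The convexity of the nuclear norm is replaced by the fact that the trace is the sum of the eigenvalues. Convexity then comes out as a consequence, since $\|\cdot\|_*$ is homogeneous and agrees with $f$ on $\mathcal C$. The folklore proof is itself short, so the gain over it lies less in the number of lines than in what must be constructed or known beforehand.

### 3.2 An example with no finite decomposition

The midpoint argument also works where no decomposition like (2) exists. Consider the measurable functions $x:[0,1]\to[-1,1]$. Let $\phi(x)$ be the measure of $\{x\ne0\}$, and let $f$ be its convex envelope. The function $x(s)=s$ takes infinitely many values, so it is not a finite combination of functions with values in $\{-1,0,1\}$.

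Nevertheless, given any $x$, let $b=\operatorname{sign}x$ where $|x|\ge1/2$ and $b=0$ elsewhere, and let $t=2x-b$. Then $|t|\le1$ and $\phi(b)+\int|t|=2\int|x|$, so the computation (4) below gives $f(x)\le\int|x|$. The linear function $z\mapsto\int z\operatorname{sign}x$ lies below $\phi$, which gives equality.

## 4 Complex matrices and system order

Theorem 1 also holds in $\mathbf C^{m\times n}$. In the proof, use conjugate transposes, and take the real part of the trace in part 2.

The application in [FHB01, §4] concerns rational matrices $R_0+\sum_{i=1}^NR_i/(s-p_i)$. We take the poles $p_i$ to be fixed, distinct and closed under conjugation, with $R_j=\bar R_i$ whenever $p_j=\bar p_i$. The McMillan degree is $\sum_{i=1}^N\mathbf{Rank}\,R_i$. On the set of such tuples $(R_1,\ldots,R_N)$ with all $\|R_i\|\le1$, its convex envelope is $\sum_{i=1}^N\|R_i\|_*$.

To see this, choose real SVDs for the residues at real poles, and conjugate SVDs for the residues at conjugate poles. Splitting each $R_i$ as in part 1 then preserves the conjugate symmetry, and (3) holds after summing over $i$. The bound $\delta\le q$ becomes $\delta\le Nq$. In part 2, add the $N$ linear functions.

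## A Proof of theorem 1

Let $q=\min\{m,n\}$. The envelope $f$ is convex, and $0\le f\le\mathbf{Rank}\le q$ on $\mathcal C$. Each $X\in\mathcal C$ has an SVD

$$X=U\,\mathbf{diag}(\sigma)\,V^T,\qquad U^TU=V^TV=I_q,\qquad\sigma\in[0,1]^q.$$

**Part 1.** *Upper bound:* Let $\delta=\sup_{Z\in\mathcal C}\,(f(Z)-\|Z\|_*)$, so $\delta\le q$. Put $b_i=1$ if $\sigma_i\ge1/2$, and $b_i=0$ otherwise. Then $t=2\sigma-b$ lies in $[0,1]^q$. The matrices $B=U\,\mathbf{diag}(b)\,V^T$ and $T=U\,\mathbf{diag}(t)\,V^T$ have singular values $b_i$ and $t_i$, so they lie in $\mathcal C$, and

$$B+T=2X,\qquad\mathbf{Rank}\,B+\|T\|_*=2\|X\|_*.\tag{3}$$

By convexity,

$$2f(X)\le f(B)+f(T)\le\mathbf{Rank}\,B+\|T\|_*+\delta=2\|X\|_*+\delta.\tag{4}$$

This holds for every $X\in\mathcal C$, so $2\delta\le\delta$. Since $\delta$ is finite, $\delta\le0$, i.e., $f(X)\le\|X\|_*$.

**Part 2.** *Lower bound:* For $Z\in\mathcal C$, the square matrix $U^TZV$ has rank at most $\mathbf{Rank}\,Z$ and norm at most one. It therefore has at most $\mathbf{Rank}\,Z$ nonzero eigenvalues, counted with multiplicity, each of modulus at most one. So the linear function $Z\mapsto\mathbf{Tr}\,U^TZV$ lies below the rank on $\mathcal C$, and hence below $f$. At $Z=X$ this reads $\|X\|_*\le f(X)$. □
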